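# Consistency of Reverse Maximum Likelihood via Exact Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative proportional maximum likelihood (IPML) approximates a Schrödinger bridge by repeatedly fitting a drift to reversed sample paths. Its justification is the theorem of Vargas, Thodoroff, Lamacraft and Lawrence that the fitted drift converges to Nelson's dual drift. Their proof rests on the time reversal theorem for diffusions, limits of backward stochastic integrals and Girsanov's theorem. We give a short, self-contained proof that uses none of these and no Itô calculus. The identity $(\nabla p)*q=p*(\nabla q)$ shows that, at every step size, the fit is a least squares regression with exactly centred, orthogonal errors. Consistency then follows from Chebyshev's inequality and compactness. The sample size and the step size may go to their limits jointly or in either order.

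## 1 Introduction

A Schrödinger bridge is the process closest in relative entropy to a prior diffusion among those with two prescribed marginals. Iterative proportional fitting computes it by imposing one marginal at a time, and each step needs the drift of the current process in the opposite direction of time. Vargas et al. (2021) estimate this drift by sampling paths, reversing them and maximising a Gaussian autoregressive likelihood. Their main result, Theorem 1, states that this estimator is consistent.

Their proof passes to continuous time, where the likelihood becomes a density between two reversed diffusions. We keep the step size fixed and complete a square. The only thing left to explain is why the regression errors are centred, and one integration by parts does that. Our contributions are:

- We prove the centring from a convolution identity and Grönwall's inequality (Lemma 1).
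- We deduce the consistency theorem under the original hypotheses (Theorem 1). The candidate drifts need not be Lipschitz, and the limits may be taken in any order. The whole proof consists of Observation 1 and Appendix B.
- The original proof invokes an unspecified continuity assumption on the likelihood. We state it precisely. Separately from the main proof, we verify it in two settings and show that it cannot be deleted (Section 3.2).

## 2 Technical Background

### 2.1 Half Bridges and the Dual Drift

The forward half bridge is the law of a diffusion in $\mathbb R^d$,

$$
X_t=X_0+\int_0^t b(X_r,r)\,dr+\sqrt\gamma\,W_t,\qquad 0\le t\le 1, \tag{1}
$$

where $\gamma>0$ and the Brownian motion $W$ is independent of $X_0\sim\pi_0$. Let $p_t$ be the density of $X_t$.

**Definition 1.** (Dual drift; Nelson 1967) The dual drift $u_0$, and the error $J(u)$ of a candidate drift $u$, are

$$
u_0(x,t)=b(x,t)-\gamma\nabla\ln p_t(x),\qquad
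J(u)=\mathbb E\int_0^1|u(X_r,r)-u_0(X_r,r)|^2\,dr .
$$

We use only this formula for $u_0$ and assume nothing about the reversed process. The quantity $J/(2\gamma)$ is the drift term of the KL divergence by which Vargas et al. measure the error.

### 2.2 The Reverse Likelihood

Let $h=1/T$ and $t_k=kh$. We observe $N$ independent copies $X^1,\dots,X^N$ of (1) at times $t_0,\dots,t_T$. The reverse maximum likelihood estimator (MLE) $\hat u$ is any maximiser, over a class $\mathcal B$ of drifts, of

$$
\prod_{n=1}^N\prod_{k=1}^T\mathcal N\Big(X^n_{t_{k-1}}\,\Big|\,X^n_{t_k}-h\,u(X^n_{t_k},t_k),\ \gamma hI\Big). \tag{2}
$$

Vargas et al. write $\Delta t,\ u_0^+,\ u_0^-$ for our $h,\ b,\ u_0$, and label the time argument in (2) by $1-t_k$. They also include a terminal density, which does not involve $u$.

## 3 Methodology

We first rewrite (2) as a regression, then state the property of its errors that gives consistency.

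### 3.1 Reverse Likelihood as Exact Regression

Write $\mathbb E_N$ for the average over the $N$ paths, $u_k=u(X_{t_k},t_k)$ and $\Delta_kX=X_{t_k}-X_{t_{k-1}}$. Define the errors

$$
\xi_k=\Delta_kX-\int_{t_{k-1}}^{t_k}u_0(X_r,r)\,dr .
$$

**Observation 1.** *Up to a term free of $u$, the logarithm of (2) multiplied by $-2\gamma/N$ equals $L(u)=D(u)-2M(u)$, where*

$$
D(u)=\mathbb E_N\sum_{k=1}^T\int_{t_{k-1}}^{t_k}|u_k-u_0(X_r,r)|^2\,dr,\qquad
M(u)=\mathbb E_N\sum_{k=1}^T u_k\cdot\xi_k .
$$

*Proof.* In both expressions, the terms containing $u$ are $\mathbb E_N\sum_k\big(h|u_k|^2-2u_k\cdot\Delta_kX\big)$. ∎

Thus $\hat u$ minimises $L$. The term $D$ is a sampled version of $J$. The next lemma shows that $M$ is pure noise at every step size.

The hypotheses are listed in Appendix A. They are a Lipschitz forward drift and a second moment (A1), a differentiable density (A2), a compact class containing $u_0$ (A3), and continuity of the likelihood in $u$ (A4).

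**Lemma 1.** (Exact centring) *Under A1–A3, for $0\le s<t\le1$,*

$$
\mathbb E\Big[X_t-X_s-\int_s^t u_0(X_r,r)\,dr\ \Big|\ (X_\tau)_{\tau\ge t}\Big]=0 .
$$

**Theorem 1.** (Consistency of the reverse MLE) *Assume A1–A4. Let $N\to\infty$ and $h\to0$, jointly or in either order. Then, in probability, $J(\hat u)\to0$ and $\hat u\to u_0$ in the metric of $\mathcal B$.*

Both are proved in Appendix B. A backward half bridge has the form (1) in its own clock, so the theorem also covers the other half of an IPML iteration.

### 3.2 On the Need for a Continuity Assumption

Vargas et al. introduce their continuity assumption inside their proof, at the passage from pointwise to uniform convergence. We use A4 at the same place and nowhere else. The next two results, proved in Appendix C, describe its scope. Theorem 1 does not depend on them.

**Proposition 1.** *Assume A1–A3. Suppose that $\mathcal B$ carries the topology of locally uniform convergence and that its members share one growth constant. Then A4 holds in each of these cases:*

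1. *The limit $N\to\infty$ is taken before $h\to0$.*
2. *The limits are taken in any manner, and $\mathcal B-u_0$ is a bounded subset of $H^d$, where $H$ is the reproducing kernel Hilbert space of a bounded continuous kernel on $\mathbb R^d\times[0,1]$.*

The second case includes the exponential and exponentiated quadratic kernels used in IPML.

**Proposition 2.** *There is a model satisfying A1–A3, with all drifts Lipschitz in $x$, in which $\mathbb P(J(\hat u)\ge1/4)\to1$ as $h\to0$ for every fixed $N$.*

Vargas et al. take $h\to0$ first, so their extra assumption cannot be deleted.

## 4 Related Methodology

We know of no proof of the full theorem besides the original. We compare with it and with the two shortest alternatives suggested by the literature.

**Change of measure.** Vargas et al. (2021) cite the time reversal theorem to make the reversed path a semimartingale. They then pass from sums to stochastic integrals, apply the law of large numbers, and identify the limit by Girsanov's theorem. Here Lemma 1, proved in full, and a variance bound replace the three results from stochastic analysis.

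**Score matching.** One can instead convert the backward integral into a forward integral plus a divergence (see Vargas et al. 2024), and integrate by parts as in Hyvärinen (2005). This needs Itô calculus and derivatives of the candidate drifts, which our proof avoids. De Bortoli et al. (2021) and Winkler, Ojeda and Opper (2023) develop related score-based objectives for bridges.

**Time reversal of diffusions.** The statement of Lemma 1 is classical. It is the martingale part of the time reversal theorem, which has been proved by entropy methods (Föllmer 1985), Kolmogorov equations (Haussmann and Pardoux 1986; Pardoux 1986) and Malliavin calculus (Millet, Nualart and Sanz 1989).

The argument closest to ours tests against a conditional expectation $g$ of the future and integrates by parts. It is presented by Karatzas, Schachermayer and Tschiderer (2018, Appendix G), and concisely by Ni (2026, Lemma 20). We borrow its choice of $g$. That argument applies Itô's formula to $g$, so it needs regularity theory for the backward Kolmogorov equation. Ni, for instance, assumes bounded coefficients with four bounded derivatives. We need only that $g$ is Lipschitz, which follows from Grönwall's inequality.

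**Other borrowed ideas.** Equation (4) below is the convolution identity for scores of Stam (1959) and Blachman (1965). It also underlies target score matching (De Bortoli et al. 2024). Splitting a least squares criterion into a distance and a noise term is standard for forward drifts (Comte and Genon-Catalot 2020). The final compactness step is also standard (Newey 1991). Our contribution is the derivation of Lemma 1 from (4), and the resulting proof without stochastic calculus.

## 5 Limitations and Opportunities

Like the original theorem, Theorem 1 concerns a single half bridge with constant volatility, sampled exactly on a grid. It does not treat Euler–Maruyama samples or the accumulation of error over iterations, both of which Vargas et al. leave open. The bound (5) below holds for every $N$ and $h$, so it may be useful in a finite sample analysis.

### 5.1 Conclusion

The reverse likelihood is a least squares criterion whose errors are centred given the future. This fact has an elementary proof, and consistency follows from it by the usual argument for regression.

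# Appendix

## A Assumptions Across Proofs

Fix a way of taking limits: along a sequence $(N,h)\to(\infty,0)$, or iterated in either order. Write $\overline{\lim}$ for the corresponding single or iterated upper limit. Then $Y\to0$ in probability means $\overline{\lim}\,\mathbb P(|Y|>\eta)=0$ for every $\eta>0$. Where measurability is in doubt, $\mathbb P$ is outer probability.

- **A1.** The drift $b$ is measurable and, uniformly in $t$, Lipschitz and of linear growth in $x$. Also $\mathbb E|X_0|^2<\infty$.
- **A2.** For $0<t<1$, $X_t$ has a density $p_t$ that is positive and differentiable, so that $\nabla\ln p_t$ is defined.
- **A3.** $(\mathcal B,\rho)$ is a compact metric space of drifts containing $u_0$. Each $u\in\mathcal B$ is continuous on $\mathbb R^d\times[0,1]$ and satisfies $|u(x,t)|\le C_u(1+|x|)$.
- **A4.** For every $\eta>0$ there is $\delta>0$ such that
$$
\overline{\lim}\ \mathbb P\Big(\sup_{\rho(u,v)<\delta}|L(u)-L(v)|>\eta\Big)\le\eta .
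$$

A1–A3 are the standing assumptions of Vargas et al., who require all their SDEs to have Lipschitz coefficients of linear growth. Continuity in time is implicit in their passage from sums to integrals. Our proof that $J(\hat u)\to0$ is unchanged if the drifts jump at a null set of times.

A4 is stochastic equicontinuity. It follows from uniform convergence of $L$ to a continuous limit on $\mathcal B$, so it asks no more than their unspecified continuity assumption must deliver.

Equation (1) is an integral equation that can be solved path by path. We use three elementary consequences of A1:

- The path after time $r$ is a function of $X_r$ and the later increments of $W$. Hence $X$ is Markov for the filtration $(\mathcal F_r)$ generated by $X_0$ and $W$.
- By Grönwall's inequality, solutions started at the same time from $x$ and $y$, with the same noise, stay within $C|x-y|$ of each other.
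- By Grönwall's inequality, $R=1+\sup_t|X_t|$ is at most $C(1+|X_0|+\sup_t|W_t|)$. Hence $\mathbb ER^2<\infty$.

Constants $C$ may depend on the model and on the drift or test function under discussion. They never depend on $N$, $h$ or the times involved.

## B Proof of Reverse-MLE Consistency

### B.1 Proof of Lemma 1

Put $S_r=\nabla\ln p_r(X_r)$. Since $\gamma\nabla\ln p_r=(b-u_0)(\cdot,r)$, we have $|S_r|\le CR$, and $\nabla p_r$ is continuous and integrable. By (1),

$$
X_t-X_s-\int_s^tu_0(X_r,r)\,dr=\sqrt\gamma\,(W_t-W_s)+\gamma\int_s^tS_r\,dr. \tag{3}
$$

Let $F$ be a bounded function of $(X_\tau)_{\tau\ge t}$ that is Lipschitz in the supremum norm. Such functions determine finite Borel measures on path space, so it suffices to show that (3) is orthogonal to $F$.

Take $0<r<r+\delta\le t$. The increment $Z=\sqrt\gamma\,(W_{r+\delta}-W_r)$ is independent of $X_r$, and its density $q$ satisfies $zq(z)=-\gamma\delta\nabla q(z)$. Set $V=Z+\gamma\delta S_r$. For every bounded measurable $g$, integration by parts in the convolution gives

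$$
\mathbb E[g(X_r+Z)\,V]=\gamma\delta\int g\,\big((\nabla p_r)*q-p_r*\nabla q\big)\,dx=0. \tag{4}
$$

Choose $g(x)$ to be the mean of $F$ for the solution started from $x$ at time $r+\delta$. By the facts in Appendix A, $g$ is bounded and Lipschitz, and $\mathbb E[F\mid\mathcal F_{r+\delta}]=g(X_{r+\delta})$. Moreover $V$ is $\mathcal F_{r+\delta}$-measurable, and $|X_{r+\delta}-X_r-Z|\le C\delta R$ by (1). Subtracting (4) and using Cauchy–Schwarz,

$$
|\mathbb E[FV]|=\big|\mathbb E\big[\big(g(X_{r+\delta})-g(X_r+Z)\big)V\big]\big|\le C\delta\,\mathbb E\big[R\,|V|\big]\le C\delta^{3/2}.
$$

In terms of the continuous function $\phi(r)=\sqrt\gamma\,\mathbb E[FW_r]$, this reads

$$
\phi(r+\delta)-\phi(r)=-\gamma\delta\,\mathbb E[FS_r]+O(\delta^{3/2}),
$$

uniformly in $r$. So $\phi$ is Lipschitz on $[0,t]$, with derivative $-\gamma\,\mathbb E[FS_r]$ almost everywhere. Integrating from $s$ to $t$ shows that (3) is orthogonal to $F$. ∎

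### B.2 Proof of Theorem 1

In Steps 1 and 2, fix $u\in\mathcal B$.

**Step 1: $M(u)\to0$.** Let $w$ be a bounded measurable drift. For $j<k$, the variables $w_j$, $w_k$ and $\xi_k$ are functions of $(X_\tau)_{\tau\ge t_j}$. By Lemma 1, the terms $w_k\cdot\xi_k$ are therefore centred and mutually orthogonal. By (3), $\mathbb E|\xi_k|^2\le Ch$. Since the paths are independent,

$$
\mathbb E\,M(w)^2=\frac1N\sum_{k=1}^T\mathbb E(w_k\cdot\xi_k)^2\le\frac{C\|w\|_\infty^2}{N}. \tag{5}
$$

Apply this to $w=u\,\mathbf 1\{|u|\le\varepsilon\sqrt N\}$, which agrees with $u$ along every path with $C_uR\le\varepsilon\sqrt N$. A union bound and Chebyshev's inequality give

$$
\mathbb P(|M(u)|>\eta)\le N\,\mathbb P\big(C_uR>\varepsilon\sqrt N\big)+C\varepsilon^2/\eta^2 .
$$

The first term tends to $0$ because $\mathbb ER^2<\infty$, and $\varepsilon>0$ is arbitrary. So $M(u)\to0$ in probability as $N\to\infty$, uniformly in $h$.

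**Step 2: $D(u)\to J(u)$.** Let $D^\circ(u)=\mathbb E_N\int_0^1|u-u_0|^2(X_r,r)\,dr$. On each path, the integrand of $D(u)$ converges to that of $D^\circ(u)$ as $h\to0$, by continuity. Both integrands are at most $CR^2$. Dominated convergence, applied to a single path, gives $\sup_N\mathbb E|D(u)-D^\circ(u)|\to0$ as $h\to0$. The average $D^\circ(u)$ does not involve $h$, and it tends to $J(u)$ by the law of large numbers.

**Step 3: compactness.** By Steps 1 and 2, $L(u)\to J(u)$ in probability for each $u$. Fix $\eta\in(0,1)$ and take $\delta$ from A4. Then $|J(u)-J(v)|\le\eta$ whenever $\rho(u,v)<\delta$, since otherwise the probability in A4 would tend to $1$. In particular, $J$ is continuous.

Comparing each $u$ with a point of a finite $\delta$-net gives

$$
\overline{\lim}\ \mathbb P\Big(\sup_{\mathcal B}|L-J|>3\eta\Big)\le\eta .
$$

As $\eta$ is arbitrary, $\sup_{\mathcal B}|L-J|\to0$ in probability. Since $L(\hat u)\le L(u_0)$ and $J(u_0)=0$,

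$$
J(\hat u)\le2\sup_{\mathcal B}|L-J|\longrightarrow0\quad\text{in probability.}
$$

Finally, the drifts are continuous and $p_t>0$, so $J$ vanishes only at $u_0$. It is therefore bounded away from $0$ on each compact set $\{u:\rho(u,u_0)\ge\varepsilon\}$. Hence $\rho(\hat u,u_0)\to0$ in probability. ∎

## C Proofs for the Continuity Assumption

### C.1 Proof of Proposition 1

Define

$$
\omega_\delta=\sup\big\{|u(x,t)-v(x,t)|:\ \rho(u,v)<\delta,\ |x|\le R,\ 0\le t\le1\big\}.
$$

Then $\omega_\delta\le CR$, and $\omega_\delta\to0$ as $\delta\to0$ by compactness of $\mathcal B$. By dominated convergence,

$$
\mathbb E\sup_{\rho(u,v)<\delta}|D(u)-D(v)|\le C\,\mathbb E[R\,\omega_\delta]\longrightarrow0
$$

as $\delta\to0$, uniformly in $N$ and $h$. It remains to show that $\sup_{\mathcal B}|M|\to0$ in probability. We may use Step 1, which did not rely on A4.

*Case 1.* Fix $h$ and let $\mathcal B_\delta$ be a finite $\delta$-net. Then

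$$
\sup_{\mathcal B}|M|\le\max_{\mathcal B_\delta}|M|+\mathbb E_N\Big[\omega_\delta\sum_k|\xi_k|\Big].
$$

The first term tends to $0$ in probability as $N\to\infty$, by Step 1. The mean of the second does not depend on $N$ and tends to $0$ with $\delta$.

*Case 2.* Let $K$ be the kernel and $z_k=(X_{t_k},t_k)$. For $f\in H^d$ we have $M(f)=\langle f,G\rangle$, where $G=\mathbb E_N\sum_kK(\cdot,z_k)\,\xi_k$. Its squared norm is

$$
\|G\|^2=\frac1{N^2}\sum_{n,m,j,k}K(z^n_j,z^m_k)\ \xi^n_j\cdot\xi^m_k .
$$

By Lemma 1 and independence of the paths, the terms with $(n,j)\ne(m,k)$ have mean zero. Thus $\mathbb E\|G\|^2\le C/N$, and $\sup_{\mathcal B}|M|\le|M(u_0)|+C\|G\|\to0$ in probability. ∎

### C.2 Proof of Proposition 2

Take $d=\gamma=1$, $\pi_0=\mathcal N(0,2)$ and $b(x,t)=-x/(2-t)$. Then $X$ is a centred Gaussian process with covariance $2-\max(s,t)$. Hence $u_0=0$, and the averages $\zeta_k=\mathbb E_N\Delta_kX$ are independent $\mathcal N(0,h/N)$ variables.

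Let $\mathcal B$ consist of $0$ and all drifts $1+f(t)$ with $|f|\le\frac12$ and $|f(t)-f(s)|\le|t-s|^{1/4}$. This class is compact in the supremum norm by the Arzelà–Ascoli theorem.

Let $f$ interpolate linearly between $f(0)=0$ and the values $f(t_k)=\frac12h^{1/4}\operatorname{sign}\zeta_k$. Then

$$
|f(t)-f(s)|\le h^{1/4}\min\big(1,|t-s|/h\big)\le|t-s|^{1/4},
$$

so $1+f\in\mathcal B$. By Observation 1,

$$
L(1+f)-L(0)\le\frac94-2\sum_k\zeta_k-h^{1/4}\sum_k|\zeta_k| .
$$

Here $\sum_k\zeta_k\sim\mathcal N(0,1/N)$. By the law of large numbers, $h^{1/2}\sum_k|\zeta_k|\to\sqrt{2/(\pi N)}$ in probability as $h\to0$. The right side therefore tends to $-\infty$ in probability, and so $\mathbb P(\hat u\ne0)\to1$. Every nonzero member of $\mathcal B$ is at least $\frac12$ everywhere, and hence has $J\ge\frac14$. ∎
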